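# ALMC: Subgraph-wise Training of Deep GNNs with Optimal Square-Root Dependence on Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph-wise methods train graph neural networks (GNNs) by loading one part of the graph at a time and replacing the missing messages with historical values. Local Message Compensation (LMC), due to Shi, Liang and Wang, also recomputes the 1-hop neighbors of the loaded part and mixes the results with the historical values. However, its analysis sends the mixing coefficient to zero, which leaves open how much such a compensation can gain. We answer this question for mean and GCN aggregation on undirected graphs. With $B$ parts and $L$ layers that are 1-Lipschitz, finding an $\varepsilon$-stationary point takes $\Theta(BL\varepsilon^{-2})$ iterations in the worst case if neighbors are not recomputed, and $\Theta(B\min\{L,\sqrt{L\ln G}\}\varepsilon^{-2})$ iterations if they are. Here $G\ge(BL/\varepsilon)^4$ bounds the remaining derivatives. The upper bound is attained by a new rule, **A**ccelerated **L**ocal **M**essage **C**ompensation (ALMC), whose mixing coefficient is close to one. The lower bound holds for all adaptive randomized methods with unlimited memory, even if they recompute any fixed number of hops.

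## 1 Introduction

GNNs compute the embedding of a node from those of its neighbors, layer after layer. An $L$-layer embedding therefore depends on an $L$-hop neighborhood, which on a large graph rarely fits in GPU memory.

Subgraph-wise methods avoid this problem by partitioning the graph into $B$ parts and running all $L$ layers on one part per iteration. GNNAutoScale (GAS; Fey et al., 2021) reads the missing embeddings from a table of historical values. LMC (Shi et al., 2023) keeps a second table for backward passes. It also evaluates the layers on the 1-hop neighbors of the part, using only the edges it can see, and mixes these incomplete up-to-date values into the historical ones with weight $\beta$. Shi et al. prove that LMC finds an $\varepsilon$-stationary point in $O(\varepsilon^{-6})$ iterations.

However, their theorem does not show that the mixing helps. It takes $\beta=O(\varepsilon^4)$ and treats the recomputed values as an error term, although their large-batch ablation favors $\beta=1$. Its learning rate also carries a factor $(2\gamma)^{-L}$ for $\gamma$-Lipschitz layers. Advancing one layer per epoch makes the dependence on depth linear. This may seem optimal, since a message can cross between parts at every layer.

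In this paper, we determine the optimal dependence. Call a method *radius-$r$* if it evaluates layers only within $r$ hops of the loaded part. Under Assumption 1 below, with $G\ge(BL/\varepsilon)^4$, the worst-case complexities are as follows.

| Radius | Examples | Optimal number of iterations |
|---|---|---|
| $r=0$ | Cluster-GCN, GAS | $\Theta(BL\varepsilon^{-2})$ |
| any fixed $r\ge1$ | LMC, ALMC ($r=1$) | $\Theta\big(B\min\{L,\sqrt{L\ln(G\gamma^L)}\}\,\varepsilon^{-2}\big)$ |

For $\gamma=1$, the single hop of recomputation in LMC thus suffices to replace $L$ by about $\sqrt L$. No other compensation, and no larger fixed radius, gains more than a further constant factor. LMC's own rule does not achieve this speed for any $\beta$ (Proposition 1).

ALMC achieves it by storing a separate history for each part that sees a node, and by using that history to cancel the bias of the incomplete messages. Its error after $K$ epochs decays like $e^{-K^2/(4L)}$ on every undirected graph and for every partition. The lower bound uses two distant nodes that take turns rotating a signal into hidden directions. Making $q$ such rotations in $L$ layers preserves a fraction $e^{-O(q^2/L)}$ of the signal, which matches the decay above.

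## 2 Related Work

This section reviews the closest results and the ideas that we borrow.

**Subgraph-wise Methods.** Cluster-GCN (Chiang et al., 2019) drops messages from outside the loaded part. GAS and GraphFM (Yu et al., 2022) use historical embeddings. Wang et al. (2023) extend LMC to recurrent GNNs. TOP (Shi et al., 2025) attains $O(\varepsilon^{-4})$ when outside embeddings are a fixed function of inside ones. To our knowledge, no earlier guarantee is sublinear in depth for arbitrary undirected graphs and nonlinear Lipschitz updates. The factor $\varepsilon^{-2}$ in our bounds is that of gradient descent, and the new content is the depth factor.

**Waveform Relaxation.** WaveGAS (Vatter et al., 2025) views repeated GAS sweeps as waveform relaxation. Our rule is related to Robin transmission conditions and their energy identities (Lions, 1990), to optimized Schwarz waveform relaxation (Gander and Halpern, 2007), and to splitting by duplicated variables (Spingarn, 1983). Our setting has no differential equation, and the updates may differ arbitrarily across nodes and layers.

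**Polynomial Acceleration.** For a reversible Markov operator $P$, Chebyshev polynomials approximate $P^L$ with degree $O(\sqrt{L\ln(1/\varepsilon)})$ (Carne, 1985; Sachdeva and Vishnoi, 2014). That argument is spectral and does not allow nonlinear maps between the factors. Theorem 1 is a nonlinear counterpart.

**Oracle Lower Bounds.** We use the chain function of Carmon et al. (2020), random hidden directions (Woodworth and Srebro, 2016), and sums of independent chains (Fang et al., 2018). Alternating a chain between distant machines is due to Arjevani and Shamir (2015) and Scaman et al. (2017). Colin et al. (2019) prove bounds linear in depth for pipeline parallelism, and our radius-0 bound is an analogue of theirs. Rotating a vector by many nearby projections is the quantum Zeno dragging of Aharonov and Vardi (1980). We show that it still works when only one node projects and the others average.

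## 3 Preliminaries

Sections 3.1 and 3.2 fix the notation and the networks. Section 3.3 defines the methods that we compare.

### 3.1 Notations

A graph on the node set $\mathcal V$ has symmetric weights $A_{ij}\ge0$, with self-loops allowed, and degrees $D_i=\sum_jA_{ij}>0$. Let $P_{ij}=A_{ij}/D_i$ and $\nu_i=D_i/\sum_jD_j$. We write $|\cdot|$ for the Euclidean norm, and $\|h\|^2=\sum_i\nu_i|h_i|^2$ for an array of node vectors. The nodes are partitioned into $\mathcal V_1,\dots,\mathcal V_B$, and $\overline{\mathcal N}(\mathcal V_b)$ consists of $\mathcal V_b$ and its neighbors. An *epoch* visits each part once.

### 3.2 Graph Neural Networks

For parameters $\theta$ and $l=1,\dots,L$, let

$$h_i^0=u_i^0(\theta),\quad m^l=Ph^{l-1},\quad h_i^l=u_i^l(\theta,m_i^l),\qquad \mathcal L(\theta)=\sum_i\nu_i\,\ell_i(\theta,h_i^L).\tag{1}$$

The subscript $i$ absorbs features, labels and loss weights. The symmetric normalization in GCN and GCNII takes this form after dividing the embedding of node $i$ by $\sqrt{D_i}$. This substitution preserves the Lipschitz constant of each update in its message.

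### 3.3 Subgraph-wise Methods

A *radius-$r$ method* knows the graph and the partition, and accesses the functions in (1) through calls. A call returns the value and all derivatives of one function at one chosen argument.

In each iteration the method selects a part and makes at most $Q$ adaptive calls. The number $Q$ is arbitrary but independent of the embedding and parameter dimensions. The functions $u_i^0$ and $\ell_i$ may be called at any node. The updates $u_i^1,\dots,u_i^L$ may be called only within distance $r$ of the selected part. Memory, randomness and all other computation are unrestricted.

## 4 Message Passing with Historical Values

Section 4.1 reduces gradients to two forward passes. Section 4.2 shows that LMC can be slow on a single forward pass.

### 4.1 Backward Passes

Following Shi et al. (2023), we write backpropagation as message passing. Put $V_i^l=\nu_i^{-1}\nabla_{h_i^l}\mathcal L$. The chain rule and the identity $\nu_iP_{ij}=\nu_jP_{ji}$ give

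$$V_i^L=\nabla_h\ell_i(\theta,h_i^L),\qquad Z_i^l=\partial_mu_i^l(\theta,m_i^l)^\top V_i^l,\qquad V^{l-1}=PZ^l,\tag{2}$$

$$\nabla\mathcal L(\theta)=\sum_i\nu_i\Big[\nabla_\theta\ell_i+\sum_{l=0}^L(\partial_\theta u_i^l)^\top V_i^l\Big].\tag{3}$$

Equation (2) is a network of the form (1), with input $Z^L$, linear updates, and messages $V^{L-1},\dots,V^0$.

### 4.2 Slow Propagation in LMC

LMC refreshes the stored embeddings $\bar h_i^l$ of the loaded part layer by layer. For an outside neighbor $j$ it substitutes $(1-\beta_j)\bar h_j^l+\beta_j\tilde h_j^l$, where $\tilde h_j^l$ aggregates only the neighbors of $j$ in $\overline{\mathcal N}(\mathcal V_b)$.

**Proposition 1.** *There is a network with 1-Lipschitz updates and embeddings of norm $\sqrt5$, on the 4-cycle with singleton parts, with the following property. For fixed parameters, zero initial histories, any order of parts and any $\beta_j\in[0,1]$, every last-layer embedding stored by LMC has error at least 1 during the first $L-1$ iterations.*

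The proof is in Appendix A.1.

## 5 Accelerated Local Message Compensation

ALMC splits each edge equally between the parts of its endpoints:

$$A_{ij}^b=\tfrac12A_{ij}\big(\mathbf 1[i\in\mathcal V_b]+\mathbf 1[j\in\mathcal V_b]\big),\qquad D_i^b=\sum_jA_{ij}^b.$$

Part $b$ holds a *copy* $(i,b)$ of each node $i\in\overline{\mathcal N}(\mathcal V_b)$. For an array $x$ indexed by copies, define

$$(Mx)_{ib}=\frac1{D_i^b}\sum_jA_{ij}^bx_{jb},\qquad(\Pi x)_{ib}=\frac1{D_i}\sum_cD_i^cx_{ic},\qquad\|x\|^2=\frac{\sum_{i,b}D_i^b|x_{ib}|^2}{\sum_jD_j}.$$

Thus $M$ is the incomplete aggregation within a part, and $\Pi$ averages the copies of a node. We identify a node array with the array whose copies all agree with it. This preserves norms.

Fix $\theta$ and $\beta\in[0,1)$, and start from histories $\bar m^{l,0}=0$. In epoch $k=0,1,\dots$, set $\hat h^{0,k}=h^0$ and compute, for $l=1,\dots,L$,

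$$\tilde m^{l,k}=M\hat h^{l-1,k},\qquad\hat m^{l,k}=\beta\tilde m^{l,k}+(1-\beta)\bar m^{l,k},\qquad\hat h_{ib}^{l,k}=u_i^l(\theta,\hat m_{ib}^{l,k}).\tag{4}$$

Each part carries out (4) for all layers in one radius-1 iteration, independently of the other parts. Between epochs, the histories become

$$\bar m^{l,k+1}=\Pi\tilde m^{l,k}+(I-\Pi)\big(\bar m^{l,k}-(1+\beta)\hat m^{l,k}\big).\tag{5}$$

The first term of (5) is an ordinary historical message. The second accumulates the disagreement among copies until it cancels the bias of the incomplete message.

Informally, waiting for the histories costs $(1-\beta)L$ epochs, while removing the disagreement costs $1/(1-\beta)$ epochs. These balance at $1-\beta\approx L^{-1/2}$.

> **Algorithm 1: Accelerated Local Message Compensation**
>
> **Input:** $\varepsilon$, $K$, $\beta$. Set $\theta=0$ and repeat:
> 1. Run epochs $0,\dots,K$ of (4)–(5) on network (1). Set $\mathsf m^l=\Pi\hat m^{l,K}$.
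> 2. In (2), replace $m^l$ by $\mathsf m^l$ and $h^L$ by $u^L(\theta,\mathsf m^L)$. Apply the procedure of step 1 to this linear network to estimate $V^{L-1},\dots,V^0$.
> 3. In one more epoch, evaluate (3) at these estimates, obtaining $g$.
> 4. If $|g|\le3\varepsilon/4$, return $\theta$. Otherwise set $\theta\leftarrow\theta-g$.

As in LMC, an iteration uses $O(L|\overline{\mathcal N}(\mathcal V_b)|)$ function values and vector–Jacobian products. The averages in (5) can be accumulated during an epoch and applied at the next visit. For width $d$, the histories occupy $O(Ld\sum_b|\overline{\mathcal N}(\mathcal V_b)|)$ numbers, compared with $O(Ld|\mathcal V|)$ for LMC.

## 6 Theoretical Analysis

Theorems 1–3 bound the message error, the gradient error and the iteration count of ALMC. Theorem 4 gives the matching lower bounds. All proofs are in Appendix A. The first result needs no smoothness, so it covers ReLU networks.

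**Theorem 1.** *Suppose that every update is $\gamma$-Lipschitz in its message, with $\gamma\ge1$, and let $H=\max_l\|h^l\|$. For $K\ge1$ and $\beta=e^{-K/(2L)}$,*

$$\|\hat m^{l,K}-m^l\|\le\sqrt2\,L^{3/2}\gamma^LH\,e^{-K^2/(4L)},\qquad l=1,\dots,L.$$

*For $\beta=0$ and $K\ge L$, the error is zero.*

For training we use a node-wise analogue of the Lipschitz and boundedness assumptions of Shi et al.

**Assumption 1.** *For some $\gamma,G\ge1$:*

1. *Every update is $\gamma$-Lipschitz in its message.*
2. *All $u_i^l$ and $\ell_i$ are $C^2$, with second derivatives of operator norm at most $G$. The norms of $u_i^0$, $u_i^l(\theta,0)$, $\partial_\theta u_i^l$ and $\nabla_h\ell_i$ are at most $G$.*
3. *$\nabla\mathcal L$ is 1-Lipschitz and $\mathcal L(0)-\inf\mathcal L\le1$.*

The two constants in item 3 are a normalization, obtained by rescaling $\theta$ and $\mathcal L$. Write $\Gamma=G\gamma^L$.

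**Theorem 2.** *Under Assumption 1, with $\beta=e^{-K/(2L)}$, steps 1–3 of Algorithm 1 take $2K+3$ epochs and give*

$$|g-\nabla\mathcal L(\theta)|\le C(L\Gamma)^5e^{-K^2/(4L)}$$

*for an absolute constant $C\ge1$. With $\beta=0$ and $K=L$, they give the exact gradient.*

**Theorem 3.** *Under Assumption 1, for $\varepsilon\in(0,1]$ and suitable $K,\beta$, ALMC returns $\theta$ with $|\nabla\mathcal L(\theta)|\le\varepsilon$ within*

$$O\Big(B\min\big\{L,\sqrt{L\ln(2L\Gamma/\varepsilon)}\big\}\,\varepsilon^{-2}\Big)$$

*iterations. Some radius-0 method does so within $O(BL\varepsilon^{-2})$ iterations.*

If parts are sampled independently and uniformly, as in LMC, we end an epoch once every part has appeared. This multiplies the expected count by at most $1+\ln B$.

**Theorem 4.** *For each integer $r\ge0$ there is $c_r>0$ such that the following holds. Let $B,L,1/\varepsilon\ge1/c_r$, $\gamma\ge1$ and $G\ge(BL/\varepsilon)^4$. Put*

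$$\kappa_0=L,\qquad\kappa_r=\min\{L,\sqrt{L\ln\Gamma}\}\quad(r\ge1).$$

*For every randomized radius-$r$ method that runs at most $c_rB\kappa_r\varepsilon^{-2}$ iterations, some instance satisfying Assumption 1 makes its output obey $\mathbb E|\nabla\mathcal L(\theta)|>\varepsilon$.*

In this range $\ln(2L\Gamma/\varepsilon)\le2\ln\Gamma$. Hence Theorems 3 and 4 match up to constants, including the logarithm. They also describe expansive layers: if $1<\gamma\le2$ and $\gamma^L\ge G$, the optimal depth factor for $r\ge1$ is $\Theta(L\sqrt{\ln\gamma})$.

## 7 Conclusion

For 1-Lipschitz layers, recomputing one hop around the loaded part reduces the depth factor of subgraph-wise training from $L$ to $\min\{L,\sqrt{L\ln G}\}$. No method of fixed radius does better.

The result counts loads of a part rather than arithmetic, and it concerns deep networks with linear aggregation. The lower bound is a high-dimensional oracle bound and needs $G$ to be polynomially large. It does not settle the case of fixed $G$ as $\varepsilon\to0$. We have not tested ALMC experimentally.

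## A Detailed Proofs

### A.1 Proof of Proposition 1: slow propagation in LMC

Give the nodes signs $(\sigma_i)=(1,1,-1,-1)$ in cyclic order, so that the two neighbors of each node have opposite signs. Let

$$h_i^0=(1,2\sigma_i),\qquad u_i^l(m)=\big(\max\{0,1-|m-(1,0)|\},\ 2\sigma_i\big).$$

Every exact message is $(1,0)$, so $h_i^l=(1,2\sigma_i)$ for all $l$.

When node $i$ is loaded, a neighbor $j$ aggregates only node $i$. The second coordinate of this incomplete message is $\pm2$ if the mean is renormalized, and $\pm1$ if it is not. In both cases $\tilde h_j^l$ has first coordinate zero.

An update also returns first coordinate zero whenever its message has first coordinate zero. So the deepest layer with a nonzero stored first coordinate advances by at most one per iteration. ∎

### A.2 Proof of Theorem 1: approximation errors of messages

The map $\Pi$ is the orthogonal projection onto node arrays. Since $\sum_bA^b=A$, we have $\Pi Mh=Ph$ for every node array $h$. Jensen's inequality and the symmetry of $A^b$ give

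$$\sum_{i,b}D_i^b|(Mx)_{ib}|^2\le\sum_{i,j,b}A_{ij}^b|x_{jb}|^2=\sum_{j,b}D_j^b|x_{jb}|^2.$$

Hence $\|M\|\le1$ and $\|P\|\le1$.

For $0<\beta<1$ and a sequence $x=(x_k)$ of arrays, put $\|x\|_*^2=\sum_{k=0}^K\beta^{-2k}\|x_k\|^2$. Let $\mu=\beta+\beta^{-1}-1\ge1$.

**Lemma 1.** *If*

$$e_k=\beta a_k+w_k,\qquad w_{k+1}=(1-\beta)\Pi a_k+(I-\Pi)\big(w_k-(1-\beta^2)e_k\big),\tag{6}$$

*then $\|e\|_*\le\mu\|a\|_*+\|w_0\|/\sqrt{1-\beta^2}$.*

*Proof.* We have $\Pi e_0=\beta\Pi a_0+\Pi w_0$, and $\Pi e_k=\beta\Pi a_k+(1-\beta)\Pi a_{k-1}$ for $k\ge1$. Delaying a sequence by one step multiplies $\|\cdot\|_*$ by at most $1/\beta$. Therefore

$$\|\Pi e\|_*\le\mu\|\Pi a\|_*+\|\Pi w_0\|.$$

Let primes denote images under $I-\Pi$. Then $e_k'=\beta a_k'+w_k'$ and $w_{k+1}'=\beta\big(\beta w_k'-(1-\beta^2)a_k'\big)$. Expanding the squares, the cross terms cancel and

$$\|e_k'\|^2+\frac{\|w_{k+1}'\|^2}{\beta^2(1-\beta^2)}=\|a_k'\|^2+\frac{\|w_k'\|^2}{1-\beta^2}.$$

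Multiply by $\beta^{-2k}$ and sum over $k$. The terms in $w'$ telescope, so

$$\|e'\|_*\le\|a'\|_*+\|w_0'\|/\sqrt{1-\beta^2}.$$

The two components are orthogonal, and the triangle inequality in $\mathbb R^2$ combines the two bounds. ∎

Define $\tilde m^l=Mh^{l-1}$ and $\bar m^l=(m^l-\beta\tilde m^l)/(1-\beta)$. Since $m^l=\Pi\tilde m^l$, we have $\Pi\bar m^l=\Pi\tilde m^l$. Thus the values $(\tilde m^l,m^l,h^l,\bar m^l)$ form a fixed point of (4)–(5). For each layer, the differences

$$a_k^l=\tilde m^{l,k}-\tilde m^l,\qquad e_k^l=\hat m^{l,k}-m^l,\qquad w_k^l=(1-\beta)(\bar m^{l,k}-\bar m^l)$$

therefore satisfy (6). Moreover,

$$\|w_0^l\|=\|(\Pi-\beta I)\tilde m^l\|\le H,\qquad a^1=0,\qquad\|a^{l+1}\|_*\le\gamma\|e^l\|_*.$$

Lemma 1 and induction on $l$ yield

$$\|e_K^l\|\le\beta^K\|e^l\|_*\le\frac{\beta^KL(\gamma\mu)^LH}{\sqrt{1-\beta^2}}.$$

Take $\beta=e^{-t}$ with $t=K/(2L)$. Comparing power series gives $\mu=2\cosh t-1\le e^{t^2}$, so $\beta^K\mu^L\le e^{-K^2/(4L)}$. Also $1-\beta^2\ge1-e^{-1/L}\ge1/(2L)$. This proves the bound.

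For $\beta=0$, the recursion reads $\hat m^{l,k+1}=\Pi M\hat h^{l-1,k}$. By induction, $\hat m^{l,k}=m^l$ for $k\ge l$. ∎

### A.3 Proof of Theorem 2: approximation errors of gradients

Let $\zeta=\sqrt2L^{3/2}\gamma^Le^{-K^2/(4L)}$, or $\zeta=0$ if $\beta=0$ and $K=L$. From $|h_i^l|\le G+\gamma\max_j|h_j^{l-1}|$ we get $H\le2L\Gamma$. Theorem 1 then gives

$$\|\mathsf m^l-m^l\|\le E:=2L\Gamma\zeta.$$

Let $U^l$ be the exact solution of (2) after the substitution in step 2. Both $|U_i^l|$ and $|V_i^l|$ are at most $G\gamma^{L-l}$. The bounds on second derivatives give

$$\|U^L-V^L\|\le G\gamma E,\qquad\|U^{l-1}-V^{l-1}\|\le\gamma\|U^l-V^l\|+G\Gamma E.$$

Hence $\|U^l-V^l\|\le2L\Gamma^2E$.

The backward network has $\gamma$-Lipschitz updates and embeddings of norm at most $\Gamma$. By Theorem 1, step 2 returns each $U^l$ with error at most $\Gamma\zeta$. Comparing the terms of (3), and using $\sum_i\nu_i|x_i|\le\|x\|$, we obtain

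$$|g-\nabla\mathcal L|\le G\gamma E+(L+1)G\big(\Gamma E+2L\Gamma^2E+\Gamma\zeta\big)=O(L^3\Gamma^4\zeta).$$

The claim follows because $\gamma^L\le\Gamma$. ∎

### A.4 Proof of Theorem 3: convergence guarantees

Take $K=\lceil2\sqrt{L\ln(4C(L\Gamma)^5/\varepsilon)}\rceil$ and $\beta=e^{-K/(2L)}$ if this $K$ is less than $L$. Otherwise take $K=L$ and $\beta=0$. Theorem 2 gives $|g-\nabla\mathcal L|\le\varepsilon/4$, so any returned point is $\varepsilon$-stationary.

At a step that does not return, $|\nabla\mathcal L|>\varepsilon/2$. Smoothness then gives

$$\mathcal L(\theta-g)\le\mathcal L(\theta)-\tfrac12|\nabla\mathcal L|^2+\tfrac12|g-\nabla\mathcal L|^2\le\mathcal L(\theta)-\tfrac3{32}\varepsilon^2.$$

There are thus at most $11\varepsilon^{-2}+1$ steps, each of $B(2K+3)$ iterations.

A radius-0 method can compute (1)–(3) exactly in $O(L)$ epochs, one layer at a time. The same descent argument applies to it. ∎

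### A.5 Proof of Theorem 4: lower bounds

Throughout, $B$, $L$ and $1/\varepsilon$ are sufficiently large in terms of $r$. We may assume $\gamma\le2$, since $\kappa_r=\Theta(L)$ already for $\gamma=2$. For $r=0$ we may take $\gamma=1$. Set

$$\alpha=G^{-1/8},\qquad\delta=\alpha/(2L^2).$$

#### A.5.1 The chain function

Let $\Psi(x)=\exp(1-(2x-1)^{-2})$ for $x>1/2$, and $\Psi(x)=0$ otherwise. Let $\Phi(x)=\sqrt e\int_{-\infty}^xe^{-t^2/2}\,dt$, and

$$f(x)=-\Phi(x_1)+\sum_{j=1}^{T-1}\big[\Psi(-x_j)\Phi(-x_{j+1})-\Psi(x_j)\Phi(x_{j+1})\big].$$

We use the following facts from Carmon et al. (2020, Lemmas 1–3).

- The functions $\Psi$ and $\Phi$ are smooth, and they and their first two derivatives are bounded.
- We have $f(0)-\inf f\le12T$ and $|\nabla f|\le23\sqrt T$, and $\nabla f$ is Lipschitz with an absolute constant.
- If $|x_T|<1$, then some $j$ has $|x_j|<1$ and $|\partial_jf(x)|>1$.

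Put $R=230\sqrt T$ and $\rho(z)=z/\sqrt{1+|z|^2/R^2}$. For orthonormal vectors $v_{1,0},\dots,v_{T,0}$, define

$$x_j=\langle v_{j,0},\rho(z)\rangle,\qquad F(z)=f(x)+|z|^2/10.$$

The next lemma is also due to Carmon et al. We repeat its short proof.

**Lemma 2.** *We have $F(0)-\inf F\le12T$, and $\nabla F$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda\ge1$. If $|x_T|<1$, then $|\nabla F(z)|\ge1/2$.*

*Proof.* The first claim is immediate. The second follows from $\|D\rho\|\le1$, $\|D^2\rho\|=O(1/R)$ and $|\nabla f|\le R/10$.

For the third, put $y=\rho(z)$, $\sigma=\sqrt{1+|z|^2/R^2}$ and $g=\sum_j\partial_jf(x)v_{j,0}$. Then

$$\nabla F=\sigma^{-1}(I-yy^\top/R^2)g+\sigma y/5.$$

If $|z|\ge R/2$, its norm is at least $(1-2/\sqrt5)R/10>1/2$. If $|z|<R/2$, take the index $j$ from the last fact above. Then $|\langle v_{j,0},\nabla F\rangle|\ge2/\sqrt5-1/20-\sqrt5/10>1/2$. ∎

#### A.5.2 The graph and the layers

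The graph has $S=\lfloor B/(2r+2)\rfloor$ identical components, with unit weights and a self-loop at every node. Each component has a left side and a right side.

- For $r\ge1$, a component is a path on $2r+2$ nodes. Each node is a part, and the sides are the two endpoints.
- For $r=0$, a component is the complete bipartite graph $K_{L,L}$. Each side is a part.

In both cases, **no part is within distance $r$ of both sides**. Any leftover parts are single nodes with self-loops and zero functions.

We group the first $qn$ layers into $q=2\lfloor L/(2n)\rfloor$ *phases* of $n$ layers each. For $r=0$, take $n=1$. For $r\ge1$, take

$$n=\Big\lceil\max\big\{2C_r,\ 4\sqrt{C_rL/\ln\Gamma}\big\}\Big\rceil,\tag{7}$$

where $C_r$ is the constant of Lemma 3 below. Then $q$ is even and $q=\Omega_r(\kappa_r)$. The left side is *active* in odd phases, and the right side is active in even phases.

Let $T=\lfloor1/(432\Lambda\varepsilon^2)\rfloor$ and $\xi=6\Lambda\varepsilon/\sqrt S\le1$. The embedding space has one block of $N$ coordinates for each index in

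$$\mathcal I=\{(j,s):1\le j<T,\ 0\le s\le q\}\cup\{(T,0)\},$$

where $N$ is chosen later. Independently for each component and each index, draw a uniformly random standard basis vector $v_{j,s}$ of block $(j,s)$. These are the *hidden vectors*.

Component $c$ has its own parameter vector $\theta_c$, which lies in the span of the blocks $(j,0)$. All its nodes have input $u_i^0=\rho(z)$, where $z=\theta_c/\xi$.

Fix a smooth odd function $\phi$ with $0\le\phi'\le1$, $\phi(t)=t$ on $[0,1]$, and $\phi=2$ on $[3,\infty)$. With $R'=\gamma^LR$, define

$$\psi(y)=y-\delta\phi(y/\delta),\qquad\operatorname{clip}(m)=R'\phi(|m|/R')\,m/|m|.$$

The function $\psi$ is odd, nondecreasing and 1-Lipschitz. It vanishes on $[-\delta,\delta]$ and satisfies $\psi(y)\ge y-2\delta$, with equality for $y\ge3\delta$. The map $\operatorname{clip}$ is smooth and 1-Lipschitz, has bounded second derivative, and has values of norm at most $2R'$. It is the identity on the ball of radius $R'$.

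For $r\ge1$, put $\tau=\pi/(2n)$ and $p_{j,s}(t)=\cos(t\tau)v_{j,s-1}+\sin(t\tau)v_{j,s}$. In layer $t\in\{1,\dots,n\}$ of phase $s$, the active node uses

$$u(m)=\gamma\sum_{j<T}\psi\big(\langle p_{j,s}(t),\operatorname{clip}(m)\rangle\big)\,p_{j,s}(t).\tag{8}$$

For $r=0$, the active nodes in phase $s$ use

$$u(m)=\sum_{j<T}\psi\big(\langle v_{j,s-1},\operatorname{clip}(m)\rangle\big)\,v_{j,s}.\tag{9}$$

Every other update in the component is $u(m)=\gamma m$. All updates are $\gamma$-Lipschitz and fix $0$. Exact embeddings therefore have norm at most $R'$, and clipping does not affect the exact forward pass.

#### A.5.3 Transmission of the signal

In this subsection we remove the clipping and fix $j<T$. The coordinates along $v_{j,0},\dots,v_{j,q}$ evolve independently of all other coordinates. They start from $x\,v_{j,0}$ at every node, where $x=x_j$. Their recursion is odd and order-preserving, so they stay nonnegative when $x\ge0$.

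**Lemma 3.** *For $r\ge1$ there is $C_r\ge4$ such that the following holds whenever $n\ge2C_r$. Suppose that at the start of phase $s$ these coordinates are nonnegative, and that $\langle v_{j,s-1},h_i\rangle\ge a\ge n^2\delta$ at every node of the component. Then every argument of $\psi$ for index $j$ during the phase is at least $3\delta$. At the end of the phase, every node satisfies*

$$\langle v_{j,s},h_i\rangle\ge\gamma^ne^{-2C_r/n}a.$$

*Proof.* Let $X_i$ be the time at which the random walk $P$ started at $i$ first hits the active node, with $X_i=0$ at that node. Put

$$\omega_i(k)=\mathbb E(k+X_i)^2,\qquad W=\max_i\omega_i(1),\qquad\eta=\tau^2W/2+2/n^2.$$

The number $W$ is finite and depends only on $r$. Set $C_r=2n^2\eta=\pi^2W/4+4$.

Let $h_i^t$ be the embedding after $t$ layers of the phase. For integers $t,k\ge0$ with $t+k\le n$, we claim that

$$g_i^t(k):=\frac{\langle p_{j,s}(t+k),h_i^t\rangle}{\gamma^ta}\ \ge\ 1-\frac{\tau^2}2\omega_i(k)-t\eta.\tag{10}$$

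For $t=0$, we have $g_i^0(k)\ge\cos(k\tau)\ge1-k^2\tau^2/2$, and $\omega_i(k)\ge k^2$. Now assume (10) for $t-1$.

At an inactive node,

$$g_i^t(k)=\sum_{i'}P_{ii'}\,g_{i'}^{t-1}(k+1),\qquad\omega_i(k)=\sum_{i'}P_{ii'}\,\omega_{i'}(k+1).$$

These two identities give (10).

At the active node, the argument $y$ of $\psi$ satisfies

$$\frac y{\gamma^{t-1}a}=\sum_{i'}P_{ii'}\,g_{i'}^{t-1}(1)\ge1-\frac{\tau^2W}2-(t-1)\eta\ge\frac12.$$

In particular $y\ge n^2\delta/2\ge3\delta$. Since $2\delta/a\le2/n^2$, we also get $\psi(y)\ge\gamma^{t-1}a(1-t\eta)$. Hence

$$g_i^t(k)\ge\cos(k\tau)(1-t\eta)\ge1-k^2\tau^2/2-t\eta.$$

This is (10), because $\omega_i(k)=k^2$ at the active node.

Finally, $g_i^n(0)\ge1-(n+1)\eta\ge1-C_r/n\ge e^{-2C_r/n}$. ∎

Choose an output node $o$ on the right side if $L$ is even, and on the left side if $L$ is odd. Define $Y(x)=\langle v_{j,q},h_o^L\rangle$ for real $x$. This function depends neither on $j$ nor on the hidden vectors.

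**Lemma 4.** *The function $Y$ is odd and nondecreasing. On $[1/2,\infty)$ it is affine and satisfies $Y(x)\ge\alpha x$.*

*Proof.* The first two properties are inherited from the recursion. Let $x\ge1/2$. It suffices to show that $Y(x)\ge\alpha x$ and that every argument of $\psi$ is at least $3\delta$, since $\psi$ is affine there.

For $r\ge1$, put $\lambda=\gamma^ne^{-2C_r/n}$. By (7),

$$\frac{2C_r}{n^2}\le\frac{\ln\Gamma}{8L}\le\ln\gamma+\frac{\ln G}{8L}.$$

Hence $\lambda^s\ge G^{-sn/(8L)}\ge\alpha$ for $s\le q$, and so $\lambda^sx\ge\alpha/2\ge n^2\delta$. We can therefore apply Lemma 3 to each phase $s$ in turn, with $a=\lambda^{s-1}x$. The layers after the last phase do not decrease the minimum over nodes of a nonnegative coordinate. Thus $Y(x)\ge\lambda^qx\ge\alpha x$.

For $r=0$, let $y_s$ be the $v_{j,s}$-coordinate on the active side after layer $s$. That coordinate is still zero on the other side. Therefore $y_1=\psi(x)$ and $y_s=\psi(\frac L{L+1}y_{s-1})$ for $s\ge2$, and $Y$ equals $y_q$ or $\frac L{L+1}y_q$. Every argument of $\psi$, and $Y(x)$ itself, is at least

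$$\Big(\frac L{L+1}\Big)^Lx-2L\delta\ \ge\ \frac x4\ \ge\ \max\{3\delta,\alpha x\}.\qquad∎$$

#### A.5.4 The loss

Let $c_*$ be the slope of $Y$ on $[1/2,\infty)$. Letting $x\to\infty$ in Lemma 4 shows that $c_*\ge\alpha$. Define

$$\chi(y)=\Psi\Big(\frac12+\frac{y-Y(1/2)}{c_*}\Big).$$

Then $\chi(y)=0$ for $y\le\alpha/2$. Also $\chi(Y(x))=\Psi(x)$ for all $x$: this follows from affinity for $x\ge1/2$, and both sides vanish for $x\le1/2$. By oddness, $\chi(-Y(x))=\Psi(-x)$.

Only the output nodes carry a loss. With $y_j=\langle v_{j,q},\operatorname{clip}(h)\rangle$, let

$$\ell_o(\theta,h)=\frac{\xi^2}{\Lambda\nu_o}\Big[\frac{|z|^2}{10}-\Phi(x_1)+\sum_{j<T}\big(\chi(-y_j)\Phi(-x_{j+1})-\chi(y_j)\Phi(x_{j+1})\big)\Big].\tag{11}$$

On the exact forward pass $y_j=Y(x_j)$. Therefore

$$\mathcal L(\theta)=\frac{\xi^2}\Lambda\sum_{c=1}^SF_c(\theta_c/\xi),\tag{12}$$

where $F_c$ is the function $F$ built from the hidden vectors of component $c$.

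We now check Assumption 1. Item 1 was noted above. By Lemma 2, $\nabla\mathcal L$ is 1-Lipschitz and the initial gap is at most $12ST\xi^2/\Lambda\le1$, which is item 3.

For item 2, note that $\nu_o^{-1}\le3BL$. The quantities to be bounded are $O(R+\xi^{-2})$ for the inputs, $O(1/\delta)$ for the updates, and $O(BLT\alpha^{-2})$ for the losses. All of these are $O(BL^2\varepsilon^{-2}G^{1/4})$. This is at most $G$, because $G^{3/4}\ge(BL/\varepsilon)^3$.

#### A.5.5 Progress per iteration

Consider a method that runs $N_{\rm it}\le S(T-1)q/2$ iterations. In each component we *reveal* the hidden vectors in lexicographic order, with $v_{1,0}$ revealed at the start.

If the last revealed vector is $v_{j,s-1}$ with $j<T$, call phase $s$ *pending*. When the method selects a part within distance $r$ of the active side of the pending phase, reveal $v_{j,s}$ before any call is made. If $s=q$, also reveal $v_{j+1,0}$.

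The active sides alternate, $q$ is even, and no part is within distance $r$ of both sides. Hence the active updates of the pending phase can never be called. Moreover, $v_{T,0}$ is revealed only after at least $(T-1)q$ iterations in its component.

It follows that each summand of (8), (9) or (11) that the method can call involves either only revealed vectors or only unrevealed ones. Define the *ideal run* by answering each call with the unrevealed summands deleted. In this run, the transcript depends only on the method's randomness and the revealed vectors. Conditionally on these, the unrevealed vectors remain independent and uniform in their blocks.

The argument of a call determines the vectors $\rho(z)$ and $\operatorname{clip}(m)$, or $\operatorname{clip}(h)$ for a loss. Say that the call is *lucky* if one of them has inner product at least $\delta/2$ in absolute value with an unrevealed vector of that component. Treat the final output as one further call in each component.

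If a call is not lucky, every unrevealed summand vanishes in a neighborhood of its argument. Indeed, the corresponding inputs to $\psi$ and $\chi$ have absolute value less than $\delta\le\alpha/2$. So the real and ideal runs coincide unless the ideal run contains a lucky call.

A vector of norm at most $2R'$ has at most $16R'^2/\delta^2$ coordinates of absolute value at least $\delta/2$. Each such coordinate is that of an unrevealed vector with conditional probability at most $1/N$. Hence the ideal run contains a lucky call with probability at most

$$\frac{32R'^2\,(QN_{\rm it}+S)}{\delta^2N}.$$

Choose $N$ so that this is at most $1/4$. None of the constants in Assumption 1 depends on $N$.

At the end of the run, $v_{T,0}$ is unrevealed in at least $S/2$ components. If no call is lucky, the output has $|x_T|<1$ in each of them. Lemma 2 and (12) then give

$$|\nabla\mathcal L(\theta)|\ge\frac\xi{2\Lambda}\sqrt{S/2}=\frac{3\varepsilon}{\sqrt2}>2\varepsilon.$$

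This happens with probability at least $3/4$. Thus $\mathbb E|\nabla\mathcal L(\theta)|>\varepsilon$ on average over the hidden vectors, and hence for some fixed choice of them. Since $S(T-1)q/2=\Omega_r(B\kappa_r\varepsilon^{-2})$, Theorem 4 follows. ∎
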